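# The Finite-Time Limit of Opinion Pooling on Unknown Directed Networks: Near-Optimality of a Top-$k$ Min-Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly agents with independent signals can decide between two hypotheses by pooling opinions on an unknown directed network, where no agent knows who hears it. A pooling rule merges incoming messages into $B$ bits per step by a commutative and associative operation. At finite precision, linear pooling, log-linear pooling and the min-rule are examples. For any $n$ finite signal models, we characterize the optimal worst-case learning time over networks that contain these models and possibly further agents. The characterization holds for $B$ at least logarithmic in $n$ and diameter bounds $D\ge3$, and is tight up to a factor $D\operatorname{polylog}n$. In effect, by time $t$ the network can rely only on its $tB$ most confident agents, and a top-$k$ version of the min-rule attains this limit. For identical agents with coin-like signals of information $K$, a crowd of any size therefore needs time about $1/\sqrt{BK}$, up to logarithmic factors, even when a fusion center would need one step. The same law holds for arbitrary $B$-bit rules if they must succeed on all graphs simultaneously. For arbitrary $B$-bit rules on fixed graphs of diameter two with identical coin-like agents, the optimal time is $1+(nK)^{-1}+(nBK^2)^{-1/3}$, up to logarithmic factors.

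## 1 Introduction

A large group of poorly informed agents may collectively hold decisive evidence after a single observation each. Adding up this evidence is difficult on a directed network. An opinion can arrive along many paths, and its author does not know how often it is repeated. Averaging counts such an opinion many times. Taking a minimum avoids repetition, but discards almost all opinions. Is there a way of combining beliefs that avoids both defects? If not, how much of the crowd's information can be used by a given time? We answer these questions for the class of all pooling rules, and in two settings for arbitrary rules with bounded messages.

**Related Literature**: Non-Bayesian learning has mostly been studied through linear [2] and log-linear [3–5] pooling. Their asymptotic rates are weighted averages of the agents' divergences, and their finite-time guarantees depend on the network. Mitra, Richards and Sundaram [1] introduced the min-rule. It rejects false hypotheses at least at the rate of the best agent, on every strongly connected directed network and without knowledge of the graph. They leave transient behavior and communication constraints for future work. Sparse and quantized variants appear in [6, 7]. Carpentiero et al. [8] study the limit reached when agents can keep track of everyone's likelihoods. None of these works bounds the time that all rules with short messages must take.

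The harm done by repeated opinions is known for naive averaging [9, 10] and for Bayesian agents who observe actions [11]. Those results concern prescribed behavior, whereas we allow the rule to be designed.

The closest algorithm-independent results concern counting. Distinct elements are hard to count accurately with little communication [12–14], and Kuhn and Oshman [15] prove lower bounds for aggregation in unknown directed broadcast networks. These bounds do not transfer directly to learning, which needs no accurate count. Any sufficiently large subset of the agents will do, and miscounting by a bounded factor is harmless. In particular, two parties who together hear everyone can learn at once, since one of them hears half the crowd. Our proof combines a multiscale construction with an inequality of Hadar, Liu, Polyanskiy and Shayevitz [16].

Our algorithm draws on the min-rule, on duplicate-insensitive summaries [17], and on the idea of transmitting the most informative likelihood ratios first [18].

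**Our Contributions**:

**1) A Limit for All Pooling Rules**: Let $\Phi(t,k)$ be the expected sum of the $k$ largest squared biases of the agents' local beliefs after $t$ signals. Theorem 2 shows that if $\Phi(t,tB)\ll1/\log^4n$, then every $B$-bit pooling rule leaves some agent essentially guessing at time $t$, on a fixed network of diameter three. The signal models are arbitrary. The hard network contains additional agents, including uninformative relays.

**2) A Rule That Attains the Limit**: Theorem 1 gives a top-$k$ min-rule whose error exponent is governed by the same function $\Phi$. Together, the two theorems determine the optimal learning time for every list of signal models, up to the diameter and logarithmic factors. For coin-like signals, the usable rate at time $t$ is *the sum of the $tB$ largest individual rates*. This interpolates between the best-agent rate of [1] and the centralized rate.

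**3) Limits beyond Pooling**: Theorem 3 extends the law to all $B$-bit rules that succeed on all graphs simultaneously. Theorem 4 finds the optimal time of all $B$-bit rules, up to logarithmic factors, on fixed graphs of diameter two with identical coin-like agents. Learning can be polynomially slower than with full information even there.

## 2 Model and Problem Formulation

Throughout, $C$ denotes an absolute constant that may change from line to line, and $n$ exceeds an absolute constant. Logarithms are natural unless marked otherwise.

**Observation Model:** The true state is $\theta_0$ or $\theta_1$. A *signal model* is a pair of positive distributions $l(\cdot|\theta_0),l(\cdot|\theta_1)$ on a finite set. At each step, every agent draws one signal from its model. Given the state, signals are independent across agents and time.

We fix a *profile* of $n$ models $l_1,\dots,l_n$ and define

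$$K_v=-\log\sum_s\sqrt{l_v(s|\theta_0)\,l_v(s|\theta_1)},\qquad L_v=\max_s\left|\log\frac{l_v(s|\theta_1)}{l_v(s|\theta_0)}\right|.$$

We order the models so that $K_1\ge\dots\ge K_n$, and assume $K_1>0$. A fusion center observing these $n$ streams needs time of order $1+1/\sum_vK_v$.

The profile is *$\kappa$-regular* if $K_v\ge\kappa L_v^2$ for all $v$. This is what we mean by coin-like: coins of bias $\frac12\pm\epsilon$ with $\epsilon\le\frac14$ are $\frac1{10}$-regular. Regularity is assumed only where stated.

**Network Model:** A *population* is a set of agents, each with a signal model and a distinct name in $\{1,\dots,n^4\}$. It is *admissible* if $n$ of its agents carry the models of the profile. Any other agents have arbitrary models, possibly uninformative ones. A *network* is a population together with a fixed directed graph on it. Let $\mathfrak G_D$ be the set of admissible networks of diameter at most $D$.

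An agent initially knows its own name and model, the profile, and $D$. It does not know the population or the graph. In particular, it does not know its out-degree.

**Communication Model:** At each step, an agent observes its signal, broadcasts one message, receives its in-neighbors' messages with their names, and outputs a decision. Memory and computation are unlimited. Private and shared randomness are allowed.

**Definition 1.** A *$B$-bit rule* uses messages of $B$ bits. It is a *pooling rule* if each agent uses the messages $m_j$ that it receives in a step only through

$$\bigoplus_j g(j,m_j).$$

Here $j$ ranges over the senders' names, $g$ takes values in $\{0,1\}^B$, and $\oplus$ is a commutative and associative operation on $\{0,1\}^B$. Both $g$ and $\oplus$ may depend on everything the agent has retained so far.

At finite precision this covers weighted sums, products, minima and the filtered minimum of [1]. We put $w=\lceil10\log_2n\rceil$ and assume $B\ge w$. The lower bounds do not use this assumption.

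Our **objective** is to find $T_{\rm pool}(D)$. This is the least $t\ge1$ for which some $B$-bit pooling rule has error probability at most $1/4$ at time $t$, for every network in $\mathfrak G_D$, every agent and both states.

Let $\pi_{v,t}$ be the Bayesian belief obtained from a uniform prior and $t$ signals of model $v$. Its *bias* is

$$b_{v,t}=\pi_{v,t}(\theta_1)-\pi_{v,t}(\theta_0)\in[-1,1].$$

Let $M_{v,t}$ be the equal mixture of the two laws of these $t$ signals. The laws under $\theta_1$ and $\theta_0$ are then $(1+b_{v,t})M_{v,t}$ and $(1-b_{v,t})M_{v,t}$.

**Definition 2 (Evidence of the $k$ most confident agents).** Let $\beta_1,\dots,\beta_n$ be independent, with $\beta_v$ distributed as $b_{v,t}$ under $M_{v,t}$. Define

$$\Phi(t,k)=\mathbb E\max_{|S|\le k}\sum_{v\in S}\beta_v^2,\qquad T^\star=\min_{t\ge1}\frac{t}{\min\{1,\Phi(t,tB)\}}.$$

## 3 Proposed Learning Rule

The rule has two parameters: a number of signals $\tau$ and a committee size $k\le n$.

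> **Algorithm 1 (Top-$k$ min-rule).** Each agent starts with score zero and repeats the following block.
>
> 1. Compute the bias $b$ of $\tau$ fresh signals.
> 2. Privately simulate $\tau$ signals from the equal mixture of its two laws, and compute their bias $b'$.
> 3. Set $y=b$ or $y=-b'$ according to a fair coin. Round $y$ toward zero to a multiple $\tilde y$ of $n^{-3}$. The agent's *token* is its name together with $\tilde y$.
> 4. Rank tokens by decreasing $|\tilde y|$, breaking ties by name, and elect the best $k$ as follows. In a phase of $D$ steps, repeatedly broadcast the best $\lfloor B/w\rfloor$ distinct unelected tokens known. At the end of the phase, everyone holds the same list, and its tokens are elected. Repeat until the best $k$ are known.
> 5. Add the values of the best $k$ tokens to the score. Decide $\theta_1$ if the score is positive, and $\theta_0$ otherwise.

A token fits in $w$ bits, and merging lists of best tokens is commutative and associative. Algorithm 1 is therefore a $B$-bit pooling rule. A block lasts $\tau+D\lceil k/\lfloor B/w\rfloor\rceil$ steps.

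**Intuition behind the learning rule**: A large bias means a low belief on one hypothesis. Step 4 thus spreads the $k$ lowest beliefs, and receiving a token twice has no effect.

Selecting extreme beliefs can, however, favor the hypothesis with the heavier likelihood-ratio tail. The simulated tokens cancel this asymmetry. After step 3, the sign of a token leans toward the truth *conditionally on its magnitude*, so any selection by magnitude is safe.

## 4 Analysis of Algorithm 1

### 4.1 Statement of the Results

The first result is proved in Appendix A.

**Theorem 1.** Fix an admissible population and run Algorithm 1 for $R$ blocks. All agents reach the same decision, and this decision is the same on every graph of diameter at most $D$. It is wrong with probability at most

$$\exp\left(-\frac R{40}\big(\Phi(\tau,k)-4n^{-2}\big)\right).$$

Our main result is the converse, proved in Appendix B.

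**Theorem 2.** For every profile, every $B$-bit pooling rule and every $t$, there is a network in $\mathfrak G_3$ with at most $n^2$ agents on which some agent, under one of the two states, errs at time $t$ with probability at least

$$\frac12-C\log^2n\,\sqrt{\Phi(t,tB)}-\frac Cn.$$

The following consequences are proved in Appendix C.

**Corollary 1 (Optimal learning time).** For every profile and every $D\ge3$,

$$\frac{T^\star}{C\log^4n}\le T_{\rm pool}(D)\le C\,D\,T^\star\log n.$$

The upper bound is attained by Algorithm 1, with parameters that depend only on the profile and $B$.

**Corollary 2.** If the profile is $\kappa$-regular, then $T^\star$ is within a factor $C\kappa^{-1}\log n$ of

$$\min_{t\ge1}\left\{t+\frac1{K_1+\dots+K_{\min(n,tB)}}\right\}.$$

If all $K_v$ equal $K$, this expression is of order $1+\dfrac1{nK}+\dfrac1{\sqrt{BK}}$.

### 4.2 Discussion of the Results

**Comments on Theorem 2**: In the hard network, each informative agent is repeated by $2^j$ relays, with $j$ random, and one hub hears all relays. Each popularity scale accounts for the same expected number of relays. The graph is independent of the signals, and every agent follows the rule.

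The proof shows that the hub cannot tell a slight tilt among many obscure agents from a similar tilt among half as many agents who are twice as popular. After $O(\log n)$ such exchanges, the whole tilt rests on a few very popular agents, whose sampling noise hides it.

Short messages alone do not cause the delay. If the graph is known, a pooling rule can add all tokens exactly once along a spanning tree, and learn in time $O(D+1/\sum_vK_v)$.

**Comments on the Corollaries**: Take $n\ge1/K$ identical regular agents, with $B$ and $D$ polylogarithmic. Up to logarithmic factors, the learning times are as follows.

| Setting | Learning time |
|---|---|
| Best agent alone | $1/K$ |
| Best pooling rule on an unknown directed graph | $1/\sqrt K$ |
| Fusion center, or known graph | $1$ |

The crowd gives a quadratic speedup, and no more. Regularity matters for this conclusion. If signals are rare but nearly conclusive, a few confident agents hold almost all the evidence, and $\Phi$ reflects this.

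**Remark 1.** Suppose that messages have $B_0$ bits and arrive without names. Their histogram is a pool of $O(2^{B_0}\log n)$ bits. For constant $B_0$, Theorem 2 therefore applies to *every* rule in such a network, with $B=O(\log n)$.

**Remark 2.** With $m$ hypotheses, run Algorithm 1 for each pair and choose a hypothesis that wins all its comparisons. The lower bound applies to each pair. Corollary 1 thus holds with the largest pairwise $T^\star$, and an extra factor $O(m^2\log m)$ in the upper bound.

## 5 Learning beyond Pooling

We now let agents store all received messages and process them arbitrarily. Both results of this section are proved in Appendix D.

In the analysis of the min-rule in [1], the exceptional event is defined by the signals alone and does not depend on the graph. Theorem 1 has the same feature. Accordingly, call a rule *uniformly successful at time $t$* if, for every admissible population and both states, the following event has probability at least $3/4$: on every graph of diameter at most $D$, every agent is correct at time $t$. Such a guarantee remains valid if the links are correlated with the signals. Let $T_{\rm unif}(D)$ be the least time at which some $B$-bit rule is uniformly successful.

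**Theorem 3.** For every profile and every $D\ge2$,

$$\frac{T^\star}{C\log n}\le T_{\rm unif}(D)\le C\,D\,T^\star\log n.$$

Without uniformity, an agent with many in-neighbors can gain by reading their messages separately. The next result measures this gain at diameter two.

**Theorem 4.** Consider networks of diameter at most two with between $n$ and $2n$ agents, all having the same $\kappa$-regular model of information $K$. Let $T_{\rm all}$ be the least $t\ge1$ for which some $B$-bit rule has error probability at most $1/4$ at time $t$, for every such network, every agent and both states. Then

$$\frac{\kappa\,T_2}{C\log^4n}\le T_{\rm all}\le C\,T_2\log n,\qquad\text{where}\quad T_2=1+\frac1{nK}+\frac1{(nBK^2)^{1/3}}.$$

For $K=1/n$, agents with unlimited messages learn in constant time. Every $B$-bit rule needs time about $(n/B)^{1/3}$, although the diameter is two and every agent is informative. Matching full information within a factor $n^{o(1)}$ thus requires messages of $n^{1-o(1)}$ bits.

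## 6 Conclusion

On an unknown directed network of small diameter, opinion pooling can guarantee by time $t$ only the evidence of about $tB$ agents. Listening to the most confident agents is optimal up to logarithmic factors. The principle behind the min-rule is therefore essentially forced.

One case remains open: arbitrary rules on fixed graphs of diameter greater than two. The lower bound of Theorem 4 applies there, but we have not shown that the stronger bound of Theorem 2 does. We have also not optimized the logarithmic factors or the dependence on $D$.

## Appendix A: Proof of Theorem 1

By symmetry, assume that the state is $\theta_1$.

**Lemma 1.** The token of any agent satisfies $\mathbb E\big[e^{-\tilde y/3}\,\big|\,|y|\big]\le e^{-\tilde y^2/18}$.

*Proof.* The case $y=0$ is trivial. Fix $u>0$, and let $m_\pm$ be the mixture probabilities of the biases $\pm u$. Then

$$\mathbb P(y=u)=\tfrac12\big[(1+u)m_++m_-\big],\qquad \mathbb P(y=-u)=\tfrac12\big[(1-u)m_-+m_+\big].$$

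The difference is $\frac u2(m_++m_-)$, and the sum is at most $\frac32(m_++m_-)$. Given $|y|=u$, the sign of $y$ therefore has mean at least $u/3$. So $\tilde y$ has conditional mean at least $\tilde y^2/3$. Hoeffding's lemma bounds the conditional expectation in the statement by $\exp(-\tilde y^2/9+\tilde y^2/18)$. ∎

*Proof of Theorem 1.* The best unelected tokens are never displaced during a phase, so they reach everyone in $D$ steps. Hence the elected tokens do not depend on the graph.

Let $S$ be the sum of the $k$ selected values in one block, and $W$ the sum of their squares. Given all magnitudes $|y|$, the selection is fixed and the signs are independent. Lemma 1 gives

$$\mathbb Ee^{-S/3}\le\mathbb Ee^{-W/18}.$$

The variable $W$ is the sum of the $k$ largest of a family of independent variables in $[0,1]$. Deleting one variable reduces $W$ by an amount in $[0,1]$, and these reductions sum to at most $W$. For such self-bounding functions, $\log\mathbb Ee^{sW}\le(e^s-1)\mathbb EW$ for all real $s$ [19, Theorem 6.12]. Thus $\mathbb Ee^{-W/18}\le e^{-\mathbb EW/20}$.

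Among the $n$ agents carrying the profile, consider the $k$ with the largest $|b'|$. Each uses its simulated bias with probability $1/2$, independently of this selection. Rounding reduces each square by at most $2n^{-3}$. Hence

$$\mathbb EW\ge\tfrac12\Phi(\tau,k)-2n^{-2}.$$

Blocks are independent. By Markov's inequality, the score after $R$ blocks is nonpositive with probability at most $(\mathbb Ee^{-S/3})^R$, which gives the stated bound. ∎

## Appendix B: Proof of Theorem 2

We use protocols between two parties, Alice and Bob. The output of a protocol is a function of its transcript and its public randomness. Distances between laws are total variation distances.

The first lemma is a version of the inequality of [16], with a worse constant. We include a proof for unequal correlations.

**Lemma 2.** Under $P$, let $(X_i,Y_i)_{i\le N}$ be independent pairs of uniform signs with correlations $\rho_i$, where $|\rho_i|\le\rho\le1/2$. Under $Q$, let all signs be independent and uniform. Alice holds $X$ and Bob holds $Y$. The transcript $\Pi$ of any deterministic $c$-bit protocol satisfies

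$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le C\rho^2c.$$

*Proof.* All information quantities are taken under $P$. The inputs producing a transcript $z$ form a rectangle $A_z\times A'_z$, and $Q(\Pi=z)=P(X\in A_z)P(Y\in A'_z)$. Given $\Pi=z$, the vector $X$ is supported on $A_z$, so $I(X;\Pi)\ge-\sum_zP(\Pi=z)\log P(X\in A_z)$. The same holds for $Y$. Therefore

$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le I(X;\Pi)+I(Y;\Pi)-H(\Pi)=I(X;Y)-I(X;Y|\Pi).$$

Put $U_i=(X_{<i},Y_{>i})$. The chain rule gives $I(X;Y|\Pi)\ge\sum_iI(X_i;Y_i|\Pi,U_i)$, and so

$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le\sum_i\big[I(X_i;Y_i)-I(X_i;Y_i|\Pi,U_i)\big].\tag{1}$$

Given $U_i$, the three objects $X_{>i}$, $Y_{<i}$ and $(X_i,Y_i)$ are independent. By the rectangle property, the law of $(X_i,Y_i)$ given $(\Pi,U_i)$ is proportional to

$$(1+\rho_ixy)(1+a_ix)(1+a_i'y),$$

where $a_i,a_i'\in[-1,1]$ depend on $(\Pi,U_i)$. Denote the mutual information of this law by $J(a_i,a_i',\rho_i)$. We claim that, for $|r|\le1/2$,

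$$J(0,0,r)-J(a,a',r)\le Cr^2(a^2+a'^2).\tag{2}$$

If $|a|$ or $|a'|$ exceeds $1/2$, this follows from $J\ge0$ and $J(0,0,r)\le r^2$. On the remaining compact box, $J$ is smooth and nonnegative, and it vanishes at $r=0$. Hence $J=r^2G$ with $G$ smooth. The function $G$ is invariant under $(a,a')\mapsto(-a,-a')$, so its gradient in $(a,a')$ vanishes at the origin. Taylor's theorem gives (2).

Put $u=\rho_iY_i$. Given $(Y_i,U_i)$, the mean of $X_i$ is $u$. Given also $\Pi$, it is $(u+a_i)/(1+ua_i)$. These means differ by at least $|a_i|(1-|u|)\ge|a_i|/2$. Pinsker's inequality yields

$$\mathbb Ea_i^2\le8I(X_i;\Pi|Y_i,U_i)\le8I(X_i;\Pi|X_{<i},Y).$$

The last step holds because $X_i$ is independent of $Y_{<i}$ given $(Y_i,U_i)$. Summing gives $\sum_i\mathbb Ea_i^2\le8I(X;\Pi|Y)\le8c$. The same argument, with the order of the indices reversed, bounds $\sum_i\mathbb Ea_i'^2$. Substituting into (2) and (1) completes the proof. ∎

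The next lemma says that two private points can be exchanged for one shared point almost unnoticed.

**Lemma 3.** Consider three independent Poisson processes, called left, right and shared. Alice receives the superposition of left and shared. Bob receives the superposition of right and shared. Neither is told which points are shared.

Let $\alpha,\sigma,\eta$ be finite measures with $\alpha\ge\eta$ and $\sigma\ge\eta$. Let $\gamma$ be a signed measure with $|\gamma|\le\rho\eta$, where $\rho\le1/2$. For any randomized $c$-bit protocol, the output laws under the intensities

$$(\alpha,\alpha,\sigma)\qquad\text{and}\qquad(\alpha-\gamma,\ \alpha-\gamma,\ \sigma+\gamma)$$

are at distance at most $C\rho\sqrt c$.

*Proof.* Draw a Poisson process of candidates $x_i$ with intensity $4\eta$. Attach a pair of uniform signs $(X_i,Y_i)$ to each candidate, independently across candidates. Give $x_i$ to Alice if $X_i=1$, and to Bob if $Y_i=1$.

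If the signs are uncorrelated, this produces independent Poisson processes with intensities $(\eta,\eta,\eta)$. If their correlation is $(d\gamma/d\eta)(x_i)$, the intensities are $(\eta-\gamma,\eta-\gamma,\eta+\gamma)$. Adding independent processes with intensities $(\alpha-\eta,\alpha-\eta,\sigma-\eta)$ gives the two experiments in the statement.

The candidates, the added processes and the protocol's coins have the same law in both experiments. Condition on them, and apply Lemma 2 and Pinsker's inequality. ∎

Poisson processes with intensities $\mu$ and $\mu'$ have Bhattacharyya coefficient $\exp\big(-\frac12\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\big)$. Their distance is therefore at most

$$\Big(\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\Big)^{1/2}.\tag{3}$$

We now repeat the exchange across scales. Take a complete binary tree, with leaves at level $0$ and root at level $h$. A *configuration* places a finite multiset of points at each node. For $j<h$, the *level-$j$ game* is as follows.

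- Both parties see all levels other than $j$ and $j+1$.
- For each node at level $j+1$, Alice sees the superposition of its points with those of its left child. Bob sees the superposition with those of its right child.

**Lemma 4.** Let $\lambda$ be a finite measure with total mass $|\lambda|$, and let $b$ be a function with values in $[-1,1]$. Put $\lambda_1=(1+b)\lambda$ and $\lambda_0=(1-b)\lambda$. In experiment $i\in\{0,1\}$, each tree node carries an independent Poisson process with intensity $\lambda_i$.

Let $Z$ be a randomized function of the configuration. Suppose that, in each level-$j$ game, a $c$-bit protocol produces an output with the conditional law of $Z$ given the configuration, where $c\ge1$. Then, for every $\delta\ge0$, the laws of $Z$ in the two experiments are at distance at most

$$C(h+1)^2\,\delta\sqrt{c+|\lambda|}+2\Big(2^h\int_{|b|>\delta}b^2\,d\lambda\Big)^{1/2}.$$

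*Proof.* We may assume $(h+1)\delta\le1/8$, since otherwise the bound is trivial.

Start from experiment 1. At every node, change the intensity on $\{|b|>\delta\}$ to $\lambda_0$. There are fewer than $2^{h+1}$ nodes, and $(\sqrt{1+b}-\sqrt{1-b})^2\le2b^2$. By (3), this change costs at most the second term of the bound.

Let $\Delta=2b\,\mathbf 1_{|b|\le\delta}\,\lambda$. For $0\le j\le h$, define the experiment $H_j$ by the following intensities per node:

$$\lambda_0\ \text{ below level }j,\qquad\lambda_0+(j+1)\Delta\ \text{ at level }j,\qquad\lambda_0+\Delta\ \text{ above level }j.$$

The modified experiment is $H_0$. All these intensities dominate $\eta=\frac12\mathbf 1_{|b|\le\delta}\,\lambda$, because $1-\delta-2(h+1)\delta\ge1/2$.

Passing from $H_j$ to $H_{j+1}$ subtracts $\gamma=(j+1)\Delta$ from both children of each node at level $j+1$, and adds $\gamma$ to that node. Moreover,

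$$|\gamma|\le4(h+1)\delta\,\eta,\qquad 4(h+1)\delta\le\tfrac12.$$

Label the points of these two levels by the corresponding node at level $j+1$, and treat the other levels as public randomness. Lemma 3 then applies to all these nodes at once. It shows that the law of $Z$ moves by at most $C(h+1)\delta\sqrt c$. There are $h$ such steps.

Finally, $H_h$ differs from experiment 0 only at the root. On $\{|b|\le\delta\}$, both root intensities are at least $\lambda/2$, and they differ by at most $2(h+1)\delta\lambda$. Elsewhere they agree. By (3), this last step costs at most $(h+1)\delta\sqrt{2|\lambda|}$. ∎

It remains to choose the threshold $\delta$.

**Lemma 5.** For all integers $t,k\ge1$, there is $\delta\ge0$ such that

$$k\delta^2\le4\Phi(t,k),\qquad\sum_v\mathbb E\big[\beta_v^2\mathbf 1_{|\beta_v|>\delta}\big]\le2\Phi(t,k).$$

*Proof.* For each $v$, let $A_v$ be an event determined by $\beta_v$ and an independent coin. Suppose that $\sum_v\mathbb P(A_v)\le k/2$. By Markov's inequality, with probability at least $1/2$ fewer than $k$ of the events $A_u$, $u\ne v$, occur. This is independent of $(\beta_v,A_v)$. Whenever at most $k$ events occur in total, their indices form a feasible set in Definition 2. Hence

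$$\Phi(t,k)\ge\frac12\sum_v\mathbb E\big[\beta_v^2\mathbf 1_{A_v}\big].\tag{4}$$

Let $\delta$ be the least $x\ge0$ with $\sum_v\mathbb P(|\beta_v|>x)\le k/2$. Taking $A_v=\{|\beta_v|>\delta\}$ gives the second claim. If $\delta>0$, then $\sum_v\mathbb P(|\beta_v|\ge\delta)\ge k/2$. Thin these events so that their probabilities sum to exactly $k/2$. Then (4) gives the first claim. ∎

*Proof of Theorem 2.*

*Construction.* Choose $h$ with $2n\log n\le2^h<4n\log n$. A *point* describes one agent, called a source. It consists of a model index $v\le n$, a name, private coins and $t$ signals. Let $\lambda$ give mass $2^{-h}\cdot2\log n$ to each index $v$, with a uniform name, independent coins, and signals drawn from $M_{v,t}$. Then $|\lambda|\le1$. Let $b$ be the bias of the point's signals.

Under $\theta_i$, draw a configuration as in experiment $i$ of Lemma 4. Give each source at level $j$ its own $2^j$ uninformative relays, which hear it. Add one uninformative hub, which hears all relays and is heard by everyone. The hub and relays receive independent uniform names. The diameter is at most three.

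The law of the names, models and edges does not depend on the state. Given them, the signals are independent and have the correct laws. We have thus defined a distribution over fixed networks.

Some model of the profile is missing with probability at most $n\,e^{-2\log n}=1/n$. The number of agents has second moment $O(n^2\log^4n)$. Consequently, with probability $1-O(1/n)$, the names are distinct, there are at most $n^2$ agents, and the network lies in $\mathfrak G_3$. In the exceptional case, the agents simply run their programs anyway.

*Simulation.* Let $Z$ be the hub's decision at time $t$. In the level-$j$ game, Alice simulates each source in her superpositions, together with $2^j$ fresh relays for it. Bob does the same. A source at level $j$ thereby gets $2^j$ relays, and a source at level $j+1$ gets $2^{j+1}$, as required. Alice also simulates the sources and relays of all other levels.

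Both parties maintain the hub's state, using public randomness for its name and coins. A source hears only the hub, so two simulations of the same source agree. At each step, each party announces the pool of its own relays' contributions to the hub, or that it has no relays. Commutativity and associativity let both compute the hub's pool. Thus $Z$ is produced with $c=2(B+1)t\le4tB$ bits.

*Conclusion.* Take $\delta$ from Lemma 5 with $k=tB$, and write $\Phi=\Phi(t,tB)$. Then

$$\delta^2(c+|\lambda|)\le20\Phi,\qquad 2^h\int_{|b|>\delta}b^2\,d\lambda\le4\Phi\log n.$$

By Lemma 4, the two laws of $Z$ are at distance at most $C\log^2n\sqrt\Phi$. The hub's error probability, averaged over the network and a uniform state, is therefore at least $\frac12-C\log^2n\sqrt\Phi$. Discarding the exceptional networks costs $O(1/n)$. Some remaining network and state have at least the claimed error probability. ∎

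## Appendix C: Proofs of Corollaries 1 and 2

Let $p$ and $p'$ be the two laws of $t$ signals of model $v$. Then $\mathbb E\beta_v^2=\frac12\sum(p-p')^2/(p+p')$. Since $p+p'\le(\sqrt p+\sqrt{p'})^2\le2(p+p')$,

$$1-e^{-tK_v}\le\mathbb E\beta_v^2\le2(1-e^{-tK_v}).\tag{5}$$

Write $\Sigma_k=K_1+\dots+K_{\min(n,k)}$. It follows that

$$1-e^{-t\Sigma_k}\le\Phi(t,k)\le2t\Sigma_n.\tag{6}$$

*Proof of Corollary 1.* If a pooling rule succeeds at time $t$, Theorem 2 gives $\Phi(t,tB)\ge1/(C\log^4n)$. Hence $T^\star\le Ct\log^4n$.

For the upper bound, we first find $\tau$ such that $\Phi=\Phi(\tau,\tau B)$ satisfies

$$\Phi\ge1/n,\qquad \tau/\min\{1,\Phi\}\le6T^\star.$$

If $T^\star<n$, the minimizer in Definition 2 has both properties. Otherwise take $\tau=\lceil2T^\star\rceil$. By (6), $T^\star\ge1/(2\Sigma_n)$. So $\tau\Sigma_n\ge1$ and $\tau B\ge n$, and (6) gives $\Phi\ge1/2$.

Run Algorithm 1 with this $\tau$ and $k=\min(n,\tau B)$. A block lasts $O(D\tau\log n)$ steps. By Theorem 1, $O(1/\min\{1,\Phi\})$ blocks reduce the error probability to $1/4$. ∎

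*Proof of Corollary 2.* Let $\Lambda_v$ be the log-likelihood ratio of $t$ signals, so that $\beta_v=\tanh(\Lambda_v/2)$. By Hoeffding's lemma, the mean of $\Lambda_v$ under either state has magnitude at most $tL_v^2/2$. Hoeffding's inequality, applied to each component of the mixture, gives

$$|\Lambda_v|\le\tfrac12tL_v^2+L_v\sqrt t\,\xi_v,\qquad \xi_v\ge0,\qquad\mathbb P(\xi_v>x)\le2e^{-x^2/2}.$$

Using $|\beta_v|\le\min\{1,|\Lambda_v|/2\}$ and $\min\{1,z^2\}\le z$ for $z\ge0$, we obtain

$$|\beta_v|\le\tfrac12L_v\sqrt t\,(1+\xi_v).\tag{7}$$

Since $\mathbb E\max_v(1+\xi_v)^2\le C\log n$, regularity and (6) give

$$\tfrac12\min\{1,t\Sigma_k\}\le\Phi(t,k)\le C\kappa^{-1}t\,\Sigma_k\log n.$$

Substituting into the definition of $T^\star$ proves the first claim. The second follows by minimizing $t+1/(K\min(n,tB))$. ∎

## Appendix D: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The upper bound follows from Theorem 1, with the parameters chosen in Appendix C.

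For the lower bound, fix a $B$-bit rule and a time $t$. Write $\Phi=\Phi(t,tB)$, and take $\delta$ from Lemma 5 with $k=tB$. We show that uniform success forces $\Phi\ge1/(C\log n)$. If $\delta>1/13$, this already follows from Lemma 5, so assume $\delta\le1/13$.

Define points as in Appendix B, but let $\lambda$ give mass $2\log n$ to each model index. Under $\theta_i$, draw the sources as a Poisson process with intensity $\lambda_i$. Add two uninformative hubs with uniform names, both heard by everyone. The population has a law independent of the state, and it is admissible with probability $1-O(1/n)$.

Each source is heard by the first hub only, the second only, or both. The diameter is thus at most two. Sources with $|b|>\delta$ are heard by both hubs. On $\{|b|\le\delta\}$, put $\eta=\lambda_0/3$ and $\gamma=-2b\lambda$. Assign these sources independently, with probabilities depending on their signals, so that the three classes have intensities

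$$(\eta,\eta,\eta)\ \text{ under }\theta_0,\qquad(\eta-\gamma,\eta-\gamma,\eta+\gamma)\ \text{ under }\theta_1.$$

This is possible because the totals are $\lambda_0$ and $\lambda_1$, and $|\gamma|\le\frac{6\delta}{1-\delta}\eta\le\eta/2$.

Alice and Bob each simulate one hub and the sources it hears. They exchange the hubs' messages and the first hub's decision, using $2tB+1$ bits. Apply (3) to the points with $|b|>\delta$, and then Lemma 3. The two laws of the decision are at distance at most

$$\sqrt{8\Phi\log n}+C\delta\sqrt{tB}\le C\sqrt{\Phi\log n}.$$

A uniformly successful rule is correct with probability at least $3/4-O(1/n)$ under each state, however the graph is selected. The distance must then be at least $1/2-O(1/n)$. Thus $\Phi\ge1/(C\log n)$, and $T^\star\le Ct\log n$. ∎

*Proof of Theorem 4.* Let $L$ be the common value of the $L_v$.

*Lower bound.* The two laws of all signals up to time $t$ have Bhattacharyya coefficient at least $e^{-2ntK}$. Hence success requires $t\ge1/(CnK)$.

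Let $r=2^h$ be the largest power of two not exceeding $\max\{1,\sqrt{n/(tB)}\}$. Use the tree of Lemma 4, with points as in Appendix B and

$$|\lambda|=\frac{3n}{2(2r-1)}\le3\sqrt{ntB}.$$

Place one hub, with a uniform name, at each leaf. A source is heard exactly by the hubs below its tree node, and every hub is heard by everyone. The diameter is at most two. The number of sources is Poisson with mean $3n/2$, and $r\le\sqrt n$. So, with probability $1-O(1/n)$, the names are distinct and there are between $n$ and $2n$ agents.

Let $Z$ be the first hub's decision at time $t$. Changing the state that generates the hubs' own signals moves its law by at most $\sqrt{2rtK}\le L\sqrt{rt}$, since $K\le L^2/4$. At this cost, we may treat those signals as state-independent randomness.

In the level-$j$ game, Alice simulates the hubs whose ancestor at level $j$ is a left child, and Bob simulates the others. Each party knows all sources heard by its hubs, and sources hear only hubs. Announcing all hub messages and $Z$ therefore suffices. If $h\ge1$, this takes $c=rtB+1\le2\sqrt{ntB}$ bits. If $h=0$, there is no game, and we take $c=1$.

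Put $\delta=\frac12L\sqrt t\,(1+\sqrt{6\log n})$. By (7), the mixture probability of $|b|>\delta$ is at most $2n^{-3}$. Lemma 4 bounds the distance between the two laws of $Z$, including the cost of the hubs' signals, by

$$CL\sqrt t\,(ntB)^{1/4}\log^{5/2}n+C/n.$$

The law of the network is independent of the state, so success requires this distance to be at least $1/2-O(1/n)$. Using $L^2\le K/\kappa$, we obtain

$$t\ge\Big(\frac{\kappa}{C\log^5n}\Big)^{2/3}(nBK^2)^{-1/3}.$$

Together with $t\ge1$, $t\ge1/(CnK)$ and $\kappa\le1$, this proves the lower bound.

*Upper bound.* Put

$$k=\min\{n,\lceil4BT_2\rceil\},\qquad q=\sqrt{nk},\qquad\tau=\lceil C_0/(qK)\rceil,$$

where $C_0$ is a large constant. Then $q\ge k\ge40\log n$. The definition of $T_2$ gives $1/(qK)\le T_2$.

Each agent forms a token by steps 1–3 of Algorithm 1, and attaches an independent uniform priority in $\{1,\dots,n^2\}$. It then proceeds as follows.

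1. Broadcast its own token.
2. Broadcast the $k$ tokens of smallest priority among its own and those of its in-neighbors, or all of them if there are fewer.
3. Count the distinct tokens it has seen, and compute the sign of their sum.
4. For two steps, spread the count, name and sign of the agent with the largest count, breaking ties by name. Adopt that sign.

The total time is $\tau+O(1+kw/B)=O(T_2\log n)$.

We claim that the largest count is at least $q/4$, with probability at least $1-1/n$. This is immediate if some agent holds at least $q$ tokens after step 1. Otherwise, mark the tokens whose priority is at most $n^2k/(2q)$. Each agent then holds at most $k/2$ marked tokens in expectation after step 1. The expected total number of marked tokens is at least $q/2-1/n$. By Chernoff's bound, except with probability

$$2ne^{-k/6}+e^{-k/20}\le1/n,$$

no agent holds more than $k$ marked tokens after step 1, and at least $q/4$ tokens are marked. On this event, step 2 forwards every marked token. Since the diameter is at most two, every agent sees all of them. This proves the claim.

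The selected set of tokens depends only on the network and the priorities, so it is independent of the token values. Under $\theta_1$, Lemma 1, convexity and (5) give

$$\mathbb Ee^{-\tilde y/3}\le e^{-\mathbb E\tilde y^2/20},\qquad\mathbb E\tilde y^2\ge\tfrac12(1-e^{-\tau K})-2n^{-3}.$$

The case of $\theta_0$ is symmetric. The error probability is therefore at most

$$\frac1n+\exp\Big(-\frac q{160}\big(1-e^{-\tau K}-4n^{-3}\big)\Big).$$

Since $q(1-e^{-\tau K})\ge\frac12\min\{q,C_0\}$, this is below $1/4$ when $C_0$ and $n$ are large enough. ∎
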